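\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\deq}{\overset{d}{=}}
\newcommand{\wconv}{\Rightarrow}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\allowdisplaybreaks

\title{Short proofs of Gaussian approximations\\ with random multipliers}
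\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The functional central limit theorem of Mies (2024) for locally stationary time series with data-dependent matrix multipliers was obtained from a high-dimensional strong approximation.
We deduce it directly from Doob's inequality and Donsker's theorem for iid vectors.
The argument needs only second moments, and it removes the total variation assumptions and two of the three rate conditions.
Separately, we give a short proof of the strong approximation itself, with a better exponent and without blocking.
\end{abstract}

\section{Introduction}

A common way to extend Donsker's theorem to a new class of time series is to approximate the series by a simpler one and to control the difference by a maximal inequality.
For stationary functions of iid innovations, such an inequality follows by splitting each observation into martingale projections \citep{Hannan1979,Wu2005}, and series with finite memory are natural approximants \citep{LiuLin2009}.
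Functional central limit theorems (FCLTs) without stationarity are given by \cite{Merlevede2019} under projective conditions, and by \cite{Dahlhaus2019} and \cite{Heinrichs2026} under local stationarity.

In statistical applications, the observations $X_{t,n}$ are often weighted by matrices $\hat g_{t,n}$ estimated from earlier data, as in \cite{Mies2023}.
The main result of \cite{Mies2024}, Theorem~5 there, is an FCLT for
\[
\frac{1}{\sqrt n}\sum_{t=1}^{\floor{un}}\hat g_{t,n}X_{t,n},\qquad u\in[0,1].
\]
Its proof, the only one known to us, takes a longer route.
The multipliers are made deterministic by a blocking argument, and the resulting sum is coupled with a Gaussian process at an explicit rate.
That coupling refines the one of \cite{MiesSteland2023}, which rests on the Wasserstein bound of \cite{Eldan2020}, two further layers of blocking, and a Rosenthal inequality.
Several hypotheses of the FCLT serve only to make the errors of this construction vanish.

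This article simplifies the theory in two respects.
\begin{itemize}
\item[(i)] We prove the FCLT under weaker hypotheses and without any coupling (Theorem~\ref{thm:fclt}).
The key observation is that, once the memory of the data is cut at the lag of the multiplier, the classical maximal inequality also holds with random weights.
This one inequality removes the estimation error, the infinite memory and the non-stationarity.
\item[(ii)] We also prove the high-dimensional strong approximations of \citet[Theorems~2 and~3]{Mies2024}, with a better exponent (Theorem~\ref{thm:strong}).
The coupling is built from textbook stochastic calculus, and no earlier Gaussian approximation is invoked.
\end{itemize}
Part (i) does not use part (ii). Its complete proof consists of the proofs of Lemma~\ref{lem:max}, Proposition~\ref{prop:derandom} and Theorem~\ref{thm:fclt}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, $\|\cdot\|_{\op}$ for the operator norm, and $\|Z\|_{\Le_q}=(\EE\|Z\|^q)^{1/q}$.
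The symbol $\wconv$ denotes weak convergence in the Skorokhod space $D[0,1]$, and $W$ is a standard Brownian motion of the appropriate dimension.
For random vectors $Z_1,\dots,Z_n$, put
\[
\M(Z_t)=\Big(\EE\max_{k\le n}\Big\|\sum_{t=1}^kZ_t\Big\|^2\Big)^{1/2}.
\]
For martingale differences, Doob's inequality reads $\M(Z_t)^2\le4\sum_t\|Z_t\|_{\Le_2}^2$.

\section{A maximal inequality for time series}

Let $\epsilon_i$, $i\in\Z$, be iid $U(0,1)$ seeds, $\beps_t=(\epsilon_t,\epsilon_{t-1},\dots)$ and $\F_t=\sigma(\beps_t)$.
Let $\tilde\beps_{0,h}$ be $\beps_0$ with $\epsilon_{-h}$ replaced by an independent copy.
A \emph{kernel} is a measurable vector-valued map $F$ such that $F(\beps_0)$ is centered and square integrable, and $\|F\|_{\Le_2}$ means $\|F(\beps_0)\|_{\Le_2}$.
With $P_i=\EE(\,\cdot\mid\F_i)-\EE(\,\cdot\mid\F_{i-1})$, define
\begin{align*}
\delta_q(F,h)&=\|F(\beps_0)-F(\tilde\beps_{0,h})\|_{\Le_q},&
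\pi_h(F)&=\|P_{-h}F(\beps_0)\|_{\Le_2},\\
F^{[L]}(\beps_t)&=\EE[F(\beps_t)\mid\epsilon_{t-L+1},\dots,\epsilon_t],&
\Sigma(F)&=\sum_{h\in\Z}\Cov[F(\beps_0),F(\beps_h)],
\end{align*}
and $F^{[\infty]}=F$. Here $\delta_q$ is the physical dependence measure of \cite{Wu2005}.

\begin{lemma}\label{lem:max}
Let $F,F_1,\dots,F_n$ be kernels, $q\ge2$ and $L\in\N\cup\{\infty\}$.
\begin{itemize}
\item[(a)] For all $h\ge0$, $\|P_{-h}F^{[L]}(\beps_0)\|_{\Le_q}\le\|P_{-h}F(\beps_0)\|_{\Le_q}\le\delta_q(F,h)$. Moreover,
\[
\|F-F^{[L]}\|_{\Le_2}^2\le\sum_{h\ge L}\delta_2(F,h)^2 .
\]
\item[(b)] Let $a_t$ be square integrable $\F_{t-L}$-measurable matrices, non-random if $L=\infty$. Then
\[
\M\big(a_tF_t^{[L]}(\beps_t)\big)\le2\sum_{h\ge0}\Big(\sum_{t=1}^n\EE\|a_t\|_{\op}^2\;\pi_h(F_t)^2\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}

Part (a), and part (b) for non-random weights, are well known; see \cite{Wu2005,Wu2007}.

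\section{Functional central limit theorem}

We adopt the setting and the labels of \cite{Mies2024}.
The data are $X_{t,n}=G_{t,n}(\beps_t)$, $t=1,\dots,n$, for $\R^d$-valued kernels $G_{t,n}$, and $\delta_n(h)=\max_t\delta_q(G_{t,n},h)$ for some $q\ge2$.
The multipliers $\hat g_{t,n}\in\R^{m\times d}$ estimate non-random matrices $g_{t,n}$, and for some lag $L_n\ge1$,
\begin{equation}
\hat g_{t,n}\text{ is $\F_{t-L_n}$-measurable.}\tag{A.M}\label{AM}
\end{equation}
Put
\[
\Lambda_n^2=\sum_{t=1}^n\|\hat g_{t,n}-g_{t,n}\|_{\Le_2}^2,\qquad
\Xi_n=\sum_{h\ge L_n}\delta_n(h),\qquad
\Phi_n=\max_t\|g_{t,n}\|.
\]

\begin{proposition}\label{prop:derandom}
Under \eqref{AM}, in any dimensions $d$ and $m$,
\[
\EE\max_{k\le n}\Big\|\frac1{\sqrt n}\sum_{t=1}^k(\hat g_{t,n}-g_{t,n})X_{t,n}\Big\|
\le\frac{2\Lambda_n}{\sqrt n}\sum_{h\ge0}\delta_n(h)+\Lambda_n\Xi_n .
\]
\end{proposition}

Now fix $d$ and $m$.
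Local stationarity is expressed through kernels $G_v$ and uniformly bounded matrices $g_v$, measurable in $v\in[0,1]$, such that
\begin{align}
\int_0^1\|G_{\floor{vn},n}-G_v\|_{\Le_2}\,dv&\to0,\tag{A.3}\label{A3}\\
\int_0^1\|g_{\floor{vn},n}-g_v\|\,dv&\to0,\tag{A.4}\label{A4}
\end{align}
where $G_{0,n}=0$ and $g_{0,n}=0$. The limiting local long-run covariance is $\Sigma_v=\Sigma(g_vG_v)$.

\begin{theorem}\label{thm:fclt}
Let \eqref{AM}, \eqref{A3} and \eqref{A4} hold. Suppose that, for some $q\ge2$,
\[
\sum_{h\ge0}\sup_n\delta_n(h)<\infty,\qquad\Phi_n=\mathcal O(1),\qquad\Lambda_n\big(n^{-1/2}+\Xi_n\big)\to0.
\]
Then
\[
\frac1{\sqrt n}\sum_{t=1}^{\floor{un}}\hat g_{t,n}X_{t,n}\;\wconv\;\int_0^u\Sigma_v^{1/2}\,dW_v .
\]
\end{theorem}

\begin{remark}
This contains Theorem~5 of \cite{Mies2024}, where the summability is ensured by \eqref{A2} below with $\Theta_n=\mathcal O(1)$.
In the notation of the next section, that theorem also assumes $q>2$, \eqref{A1}, and
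\[
L_n=o\big(n^{\frac12-\frac1q}\big),\qquad
(\Gamma_n+\Psi_n)^{\frac{\beta-1}{2\beta}}\sqrt{\log n}\;n^{-\xi(q,\beta)}\to0.
\]
None of these four conditions is needed.
For uncentered data, apply Theorem~\ref{thm:fclt} to $X_{t,n}-\EE X_{t,n}$. Centering preserves \eqref{A3} and changes neither $\delta_n$ nor $\Sigma_v$.
\end{remark}

\section{Strong approximation with random multipliers}

If $d$ and $m$ grow with $n$, the limit theorem has to be replaced by a coupling.
We first treat martingale differences with finite memory.

\begin{proposition}\label{prop:coupling}
Let $n\ge2$. For $t=1,\dots,n$, let $D_t\in\R^m$ be a function of $\epsilon_{t-L+1},\dots,\epsilon_t$ with $\EE(D_t\mid\F_{t-1})=0$ and $\EE\|D_t\|^4<\infty$.
On an extension of the probability space, there are independent $Y_t\sim\mathcal N(0,\Cov(D_t))$ such that, for a universal constant $C$,
\[
\M(D_t-Y_t)\le C\sqrt{\log n}\,\Big(mL\sum_{t=1}^n\EE\|D_t\|^4\Big)^{1/4}.
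\]
\end{proposition}

The idea is to regard the covariance of the Gaussian sum as a budget.
The martingale spends this budget through its quadratic variation, and it is paused in any direction in which nothing is left.
The Gaussian sum can then be built so that it differs from the paused martingale by a conditionally Gaussian vector, whose covariance is the unspent budget.
This unspent part obeys a matrix version of the queueing recursion of \cite{Lindley1952}, and therefore stays small.

Continuous martingale embeddings are used for the non-sequential problem by \cite{Eldan2020}.
Completing a quadratic variation by a Gaussian vector is a familiar device \citep[see, e.g.,][]{Belloni2018,Cattaneo2022}, as is gluing couplings step by step \citep{BerkesPhilipp1979}.
We have not seen the matrix recursion used for this purpose.

For general time series, let $\Psi_n=\sum_{t=2}^n\|g_{t,n}-g_{t-1,n}\|$, and assume for some $q>2$, $\beta>1$ and $\Gamma_n\ge1$ that
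\begin{align}
\sum_{t=1}^n\|G_{t,n}-G_{t-1,n}\|_{\Le_2}&\le\Theta_n\Gamma_n,\tag{A.1}\label{A1}\\
\delta_n(h)&\le\Theta_n(h+1)^{-\beta}.\tag{A.2}\label{A2}
\end{align}
Define the exponent $\rho$ by
\[
\frac1\rho=\frac1{\beta-1}+\max\Big\{\frac{2q}{q-2},\,4\Big\}.
\]

\begin{theorem}\label{thm:strong}
Let \eqref{A1} and \eqref{A2} hold, with $n\ge2$ and $\Phi_n\Theta_n>0$.
On an extension of the probability space, there are independent $Y_{t,n}\sim\mathcal N(0,\Sigma(g_{t,n}G_{t,n}))$ such that, with $C=C(q,\beta)$,
\[
\frac{\M(g_{t,n}X_{t,n}-Y_{t,n})}{\sqrt n}\le\tau_n:=
C\Phi_n\Theta_n\bigg\{\sqrt{\log n}\Big(\frac{m\wedge n}{n}\Big)^{\rho}
+\Big(\frac{\Gamma_n+\Psi_n/\Phi_n}{n}\Big)^{\frac{\beta-1}{2\beta}}\bigg\}.
\]
If \eqref{AM} holds as well, then
\[
\EE\max_{k\le n}\Big\|\frac1{\sqrt n}\sum_{t=1}^k(\hat g_{t,n}X_{t,n}-Y_{t,n})\Big\|
\le Cn^{-1/2}\Lambda_n\Theta_n+\Lambda_n\Xi_n+\tau_n .
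\]
Both bounds remain valid if $\Phi_n$ and $\Psi_n$ are computed in the operator norm.
\end{theorem}

\begin{remark}
The four cases defining the exponent $\xi=\xi(q,\beta)$ of \cite{Mies2024} can be summarized as
\[
\frac1\xi=\max\Big\{\frac1{\beta-1},\,2\Big\}+\max\Big\{\frac{4q}{q-2},\,\frac{2\beta}{\beta-1}\Big\}.
\]
Hence $\xi<\rho$ and $\xi<\frac{\beta-1}{2\beta}$ for all $q$ and $\beta$.
As $q,\beta\to\infty$, we have $\rho\to\frac14$ and $\xi\to\frac16$.
Taking $g_{t,n}=I$ and the operator norm gives Theorem~2 of that paper.

Its Theorem~3 also follows, without the term $n^{1/q-1/2}L_n\Phi_n$.
The bound printed there has $\Phi_n\Theta_n(\Gamma_n+\Psi_n/\Phi_n)$ in place of the scale-invariant quantity $\Gamma_n+\Psi_n/\Phi_n$, and we read it with $\Phi_n\Theta_n$ bounded away from zero.
Some such normalization is necessary. Otherwise, iid random signs multiplied by $n$, with $\hat g_{t,n}=g_{t,n}=e^{-n}$, would yield a coupling of a sign and a standard normal variable with vanishing error.

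In fixed dimension, sharper rates in $n$ are available under various conditions; see \cite{Karmakar2020} and, for stationary series, \cite{LiWu2026}.
\end{remark}

\section{Example: studentization with two moments}

Theorem~\ref{thm:fclt} permits local studentization, as proposed in \citet[Section~5]{Mies2024}, under minimal moment conditions.
Let $X_{t,n}=A(t/n)\eta_t$, where the $\eta_t$ are iid and centered with identity covariance, and $A$ is a continuous function with positive definite values and $A(v)^2\succeq cI$ for some $c>0$.
Let $k_n\to\infty$ with $k_n=o(n)$.
Set $\hat g_{t,n}=0$ for $t\le k_n$, and otherwise
\[
\hat g_{t,n}=f\Big(\frac1{k_n}\sum_{j=1}^{k_n}X_{t-j,n}X_{t-j,n}^T\Big),\qquad f(x)=(x\vee c)^{-1/2},
\]
with $f$ acting on the eigenvalues.
By the law of large numbers and the uniform continuity of $A$, the window average minus $A(t/n)^2$ tends to zero in $\Le_1$, uniformly in $t>k_n$.
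Since $f$ is bounded and continuous, $\Lambda_n=o(\sqrt n)$ for $g_{t,n}=A(t/n)^{-1}$.
Also $L_n=1$ and $\Xi_n=0$, so the studentized partial sums converge weakly to $W$.

\section*{Proofs}

\subsection*{Proof of Lemma \ref{lem:max}}

(a) Conditioning on a set of seeds integrates out the others, so all such conditional expectations commute. In particular,
\begin{equation}\label{eq:commute}
P_{t-h}F^{[L]}(\beps_t)=\EE[P_{t-h}F(\beps_t)\mid\epsilon_{t-L+1},\dots,\epsilon_t],
\end{equation}
and this vanishes for $h\ge L$.
The conditional expectation of $F(\beps_0)-F(\tilde\beps_{0,h})$ given $\F_{-h}$ is $P_{-h}F(\beps_0)$, so Jensen's inequality gives the first claim.
Its conditional expectation given $\epsilon_{-h},\dots,\epsilon_0$ is $(F^{[h+1]}-F^{[h]})(\beps_0)$.
These differences are orthogonal, and their sum over $h\ge L$ is $(F-F^{[L]})(\beps_0)$. This gives the second claim.

(b) Expand $F_t^{[L]}(\beps_t)=\sum_{0\le h<L}P_{t-h}F_t^{[L]}(\beps_t)$ in $\Le_2$.
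For fixed $h<L$, the weight $a_t$ is $\F_{t-h-1}$-measurable, so the vectors $a_tP_{t-h}F_t^{[L]}(\beps_t)$ are martingale differences in $t$.
By \eqref{eq:commute}, the two factors are independent, so the second moment of their product is at most $\EE\|a_t\|_{\op}^2\,\pi_h(F_t)^2$.
Apply Doob's inequality and sum over $h$. \qed

\subsection*{Proof of Proposition \ref{prop:derandom}}

Let $a_t=\hat g_{t,n}-g_{t,n}$ and $X_t'=G_{t,n}^{[L_n]}(\beps_t)$.
Lemma~\ref{lem:max} gives $\M(a_tX_t')\le2\Lambda_n\sum_h\delta_n(h)$ and $\|X_{t,n}-X_t'\|_{\Le_2}\le\Xi_n$.
By the Cauchy--Schwarz inequality, $\sum_t\EE\|a_t(X_{t,n}-X_t')\|\le\sqrt n\,\Lambda_n\Xi_n$. \qed

\subsection*{Proof of Theorem \ref{thm:fclt}}

We use the usual approximation principle \citep[Theorem~3.2]{Billingsley1999}: if $S_n^r\wconv S^r$ for each $r$, $S^r\wconv S$, and $\lim_r\limsup_n\EE\sup_u\|S_n(u)-S_n^r(u)\|=0$, then $S_n\wconv S$.

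Put $H_{t,n}=g_{t,n}G_{t,n}$ and $H_v=g_vG_v$.
By Proposition~\ref{prop:derandom}, it suffices to treat the first of the processes
\[
S_n(u)=\frac1{\sqrt n}\sum_{t=1}^{\floor{un}}H_{t,n}(\beps_t),\qquad
S_n^r(u)=\frac1{\sqrt n}\sum_{t=1}^{\floor{un}}K^r_{t/n}(\beps_t),\qquad
K_v^r=H_{\floor{vr},r}^{[r]}.
\]
The second uses the $r$-th row of the same array, stretched to length $n$ and with memory cut at $r$.

\medskip\noindent\underline{Approximation error:}
The numbers $c_h=\sup_n\Phi_n\delta_n(h)$ are summable.
Let $\K$ be the set of kernels with $\pi_h(F)\le c_h$ for all $h$.
It is closed and bounded in $\Le_2$, and it contains all $H_{t,n}$ and $K_v^r$ by Lemma~\ref{lem:max}(a).
By \eqref{A3} and \eqref{A4}, $\|H_{\floor{vn},n}-H_v\|_{\Le_2}\to0$ in Lebesgue measure, so $H_v\in\K$ for almost every $v$.
Since
\[
\|K_v^r-H_v\|_{\Le_2}\le\|H_{\floor{vr},r}-H_v\|_{\Le_2}+\|H_v^{[r]}-H_v\|_{\Le_2},
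\]
martingale convergence and bounded convergence give $e_r^2:=\int_0^1\|K_v^r-H_v\|_{\Le_2}^2\,dv\to0$.
The step function $v\mapsto K_v^r$ has at most $r$ jumps. Thus, as $n\to\infty$,
\[
e_{r,n}^2:=\frac1n\sum_{t=1}^n\|H_{t,n}-K^r_{t/n}\|_{\Le_2}^2
=\int_0^1\|H_{\floor{vn},n}-K_v^r\|_{\Le_2}^2\,dv+\mathcal O(r/n)\to e_r^2 .
\]
As $\pi_h(F)\le\|F\|_{\Le_2}$, Lemma~\ref{lem:max}(b) with $a_t=I$ and $L=\infty$ yields
\[
\EE\sup_u\|S_n(u)-S_n^r(u)\|\le2\sum_{h\ge0}\min(2c_h,e_{r,n}).
\]
By dominated convergence, this tends to zero as $n\to\infty$ and then $r\to\infty$.

\medskip\noindent\underline{The limit in $n$:}
For a single kernel $F=F^{[r]}$, it is classical that the partial sum process of $F(\beps_t)$ converges to $\Sigma(F)^{1/2}W$. We recall the reason.
Delete the first $r$ terms from each block of $b>r$ terms.
By Lemma~\ref{lem:max}(b), this changes the process by $\mathcal O(b^{-1/2})$ in the limit $n\to\infty$.
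The remaining block sums are iid, and their covariance divided by $b$ tends to $\Sigma(F)$ as $b\to\infty$.
An incomplete block contributes at most $b\max_{t\le n}\|F(\beps_t)\|=o_P(\sqrt n)$.
So Donsker's theorem and the approximation principle apply.

Take for $F$ the stacked kernel $(K^r_{j/r})_{0\le j<r}$, with partial sum process $(T_{n,j})_{0\le j<r}$.
Up to at most $2r$ single summands, each of order $\mathcal O_P(n^{-1/2})$,
\[
S_n^r(u)=\sum_{j=0}^{r-1}\Big[T_{n,j}\big(u\wedge\tfrac{j+1}r\big)-T_{n,j}\big(u\wedge\tfrac jr\big)\Big].
\]
Brownian increments over disjoint intervals are independent, so the continuous mapping theorem gives $S_n^r\wconv S^r$, where $S^r(u)=\int_0^u\Sigma(K_v^r)^{1/2}\,dW_v$.

\medskip\noindent\underline{The limit in $r$:}
By orthogonality of the projections,
\begin{equation}\label{eq:cov}
\Cov[F(\beps_0),F(\beps_h)]=\sum_{i\in\Z}\EE\big[P_iF(\beps_0)\,(P_iF(\beps_h))^T\big].
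\end{equation}
For $F\in\K$, the norm of this matrix is at most $\sum_jc_jc_{j+|h|}$, which is summable in $h$.
Each autocovariance is $\Le_2$-continuous in $F$, so $F\mapsto\Sigma(F)^{1/2}$ is bounded and continuous on $\K$.
Hence $e_r\to0$ implies $\int_0^1\|\Sigma(K_v^r)^{1/2}-\Sigma_v^{1/2}\|^2\,dv\to0$.
By Doob's inequality, $S^r(u)\to\int_0^u\Sigma_v^{1/2}\,dW_v$ uniformly in $u$, in probability. \qed

\subsection*{Proof of Proposition \ref{prop:coupling}}

We use It\^o's representation theorem, the Burkholder--Davis--Gundy inequalities, whose constants for the Euclidean norm do not depend on the dimension, and the transfer theorem \citep[Theorem~6.10]{Kallenberg2002}.
The last says that if $(Z',V')$ is a random element of a Polish product space and $Z\deq Z'$, then an extension of the space of $Z$ carries $V$ with $(Z,V)\deq(Z',V')$.

By transfer, we may construct the seeds and the $Y_t$ on any space.
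Let $B$ be a real Brownian motion on $[-L,n]$ with filtration $(\G_s)$, and let $\epsilon_t$ be the standard normal distribution function evaluated at $B_t-B_{t-1}$.
It\^o's theorem, applied on $[t-L,t]$, gives
\[
D_t=\int_{t-1}^t\varphi_s\,dB_s,
\]
with a predictable integrand that depends only on the increments of $B$ over $[t-L,t]$.
There is no contribution before $t-1$ because $D_t$ is a martingale difference. Put
\[
A_t=\Cov(D_t),\qquad V_t=\int_{t-1}^t\varphi_s\varphi_s^T\,ds,\qquad\Delta_t=A_t-V_t,\qquad w_t=\tr A_t+\tr V_t.
\]
Then $\Delta_t$ is centered and independent of $\G_{t-L}$, and $\|\Delta_t\|\le w_t$.
The Burkholder--Davis--Gundy inequality gives $\EE w_t^2\le C\,\EE\|D_t\|^4$.

\medskip\noindent\underline{Pausing the martingale:}
Let $R_0=0$. Given a $\G_{t-1}$-measurable matrix $R_{t-1}\succeq0$, define
\[
Q_s=R_{t-1}+A_t-\int_{t-1}^s\Pi_v\varphi_v\varphi_v^T\Pi_v\,dv,\qquad s\in[t-1,t],
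\]
where $\Pi_s$ is the orthogonal projection onto the range of $Q_s$.
To construct this process, keep the projection fixed until the rank of $Q$ drops, update it at that stopping time, and repeat. There are at most $m$ updates.
By continuity, $Q_s\succeq0$ throughout, and its range decreases in $s$. Set
\[
R_t=Q_t,\qquad N_t=\int_{t-1}^t\Pi_s\varphi_s\,dB_s .
\]
We record three consequences.

First, the terminal projection $\Pi$ satisfies $\Pi\Pi_s=\Pi$ for all $s\in[t-1,t]$. Hence $R_t=\Pi R_t\Pi=\Pi(R_{t-1}+\Delta_t)\Pi$. This and the definition of $Q$ give
\begin{equation}\label{eq:lindley}
\|R_t\|\le\|R_{t-1}+\Delta_t\|,\qquad\|R_t-R_{t-1}\|\le w_t .
\end{equation}

Second, by It\^o's isometry,
\[
\EE\|D_t-N_t\|^2=\EE\int_{t-1}^t\big(\|\varphi_s\|^2-\|\Pi_s\varphi_s\|^2\big)\,ds=\EE\tr R_t-\EE\tr R_{t-1}.
\]
These terms telescope, so Doob's inequality yields
\begin{equation}\label{eq:loss}
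\M(D_t-N_t)^2\le4\,\EE\tr R_n .
\end{equation}

Third, for $x\in\R^m$, the process $\exp\big(ix^T\int_{t-1}^s\Pi_v\varphi_v\,dB_v-\frac12x^TQ_sx\big)$ is a local martingale of modulus at most one, hence a martingale.
Comparing $s=t-1$ with $s=t$ shows that, for $\zeta\sim\mathcal N(0,I)$ independent of $B$,
\begin{equation}\label{eq:gauss}
N_t+R_t^{1/2}\zeta\sim\mathcal N(0,R_{t-1}+A_t)\quad\text{conditionally on }\G_{t-1}.
\end{equation}

\medskip\noindent\underline{Constructing the Gaussian vectors:}
Write $B^{(k)}$ for the path of $B$ up to time $k$.
By induction on $k$, we couple $B^{(k)}$ with independent vectors $Y_t\sim\mathcal N(0,A_t)$, $t\le k$, so that for every $j\le k$,
\begin{equation}\label{eq:U}
U_j:=\sum_{t=1}^j(Y_t-N_t)\sim\mathcal N(0,R_j)\quad\text{conditionally on }B^{(j)}.
\end{equation}
For $k=0$ there is nothing to do.
Given the coupling for $k-1$, draw $Y_k$ independently of everything constructed so far.
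By \eqref{eq:U}, the pair $(B^{(k-1)},U_{k-1}+Y_k)$ has the same law as the pair $(B^{(k-1)},N_k+R_k^{1/2}\zeta)$ in \eqref{eq:gauss}.
By transfer, we can therefore continue $B^{(k-1)}$ to a Brownian path $B^{(k)}$, and find $\zeta\sim\mathcal N(0,I)$ independent of $B^{(k)}$, such that
\[
U_{k-1}+Y_k=N_k+R_k^{1/2}\zeta .
\]
Then $U_k=R_k^{1/2}\zeta$, which is \eqref{eq:U} for $j=k$. The earlier variables are unchanged.

\medskip\noindent\underline{Bounding the unspent covariance:}
Let $\lambda^2=\EE\max_{k\le n}\|R_k\|^2$, which is finite by \eqref{eq:lindley}, and let $\sigma^2=L\sum_t\EE w_t^2$.
Put $R_t=0$ and $w_t=0$ for $t\le0$.
Square and sum the first inequality in \eqref{eq:lindley}, and use $\|R_{t-1}-R_{t-L}\|\le\sum_{j=1}^{L-1}w_{t-j}$. This gives
\[
\|R_k\|^2\le\sum_{t=1}^k\big(2\langle R_{t-1},\Delta_t\rangle+w_t^2\big)
\le2\sum_{t=1}^k\langle R_{t-L},\Delta_t\rangle+2L\sum_{t=1}^nw_t^2 .
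\]
Along each residue class modulo $L$, the terms $\langle R_{t-L},\Delta_t\rangle$ are martingale differences with second moments at most $\lambda^2\,\EE w_t^2$.
Doob's inequality in each class and the Cauchy--Schwarz inequality over the classes give $\lambda^2\le4\lambda\sigma+2\sigma^2$. Hence $\lambda\le5\sigma$, and
\begin{equation}\label{eq:trace}
\big\|\max_{k\le n}\tr R_k\big\|_{\Le_2}\le5\sqrt m\,\sigma .
\end{equation}

Finally, let $\chi_k=\|U_k\|^2/\tr R_k$, with $0/0=0$.
By \eqref{eq:U}, $\chi_k$ is conditionally zero or a convex combination of $\chi_1^2$ variables, so $\EE e^{\chi_k/4}\le\sqrt2$.
A union bound gives $\|\max_k\chi_k\|_{\Le_2}\le C\log n$.
With \eqref{eq:trace}, we get $\EE\max_k\|U_k\|^2\le C\sqrt m\,\sigma\log n$.
Since $\sum_{t\le k}(D_t-Y_t)=\sum_{t\le k}(D_t-N_t)-U_k$, the claim now follows from \eqref{eq:loss} and \eqref{eq:trace}. \qed

\subsection*{Proof of Theorem \ref{thm:strong}}

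The second bound follows from the first and Proposition~\ref{prop:derandom}.
For the first, let $p=q\wedge4$ and $\gamma=\frac12-\frac1p$, so that $\frac1\rho=\frac1\gamma+\frac1{\beta-1}$.
Put $H_t=g_{t,n}G_{t,n}/(\Phi_n\Theta_n)$, and $H_t=0$ for $t\le0$.
Lemma~\ref{lem:max}(a) gives $\|G_{t,n}\|_{\Le_2}\le C\Theta_n$. Thus, for either matrix norm,
\[
\delta_p(H_t,h)\le(h+1)^{-\beta},\qquad
\sum_{t=1}^n\|H_t-H_{t-1}\|_{\Le_2}\le\Gamma:=\Gamma_n+C\Psi_n/\Phi_n .
\]

\medskip\noindent\underline{Martingale approximation:}
As in the stationary theory \citep{Gordin1969,Wu2007}, let
\[
D_t=\sum_{h\ge0}P_tH_t(\beps_{t+h}).
\]
These are martingale differences with $\|D_t\|_{\Le_p}\le C$.
Summing \eqref{eq:cov} over $h$ and shifting time shows that $\Cov(D_t)=\Sigma(H_t)$.
With $M_k^h=\sum_{t\le k}P_tH_t(\beps_{t+h})$, we have
\begin{equation}\label{eq:split}
\sum_{t=1}^k\big(H_t(\beps_t)-D_t\big)
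=\sum_{h\ge1}\sum_{t=1}^kP_{t-h}(H_t-H_{t-h})(\beps_t)-\sum_{h\ge1}\big(M_k^h-M_{k-h}^h\big).
\end{equation}

The numbers $\pi_h(H_t-H_{t-h})$, $t\le n$, are at most $2(h+1)^{-\beta}$, and their sum is at most $h\Gamma$.
So their sum of squares is at most $\min\{4n(h+1)^{-2\beta},2\Gamma\}$.
By Doob's inequality, the maximum over $k$ of the first term in \eqref{eq:split} has $\Le_2$ norm at most
\[
4\sqrt n\int_0^\infty\min\big\{y^{-\beta},\sqrt{\Gamma/n}\big\}\,dy=C\sqrt n\,(\Gamma/n)^{\frac{\beta-1}{2\beta}}.
\]

For the second term, let $\ell=h\wedge n$ and cover $\{1,\dots,n\}$ by at most $2n/\ell$ consecutive intervals of length $\ell$.
Each $M_k^h-M_{k-h}^h$ is a signed sum of at most three initial partial sums of these intervals.
Burkholder's inequality on each interval gives
\[
\big\|\max_{k\le n}\|M_k^h-M_{k-h}^h\|\big\|_{\Le_p}
\le C(n/\ell)^{1/p}\sqrt\ell\,h^{-\beta}
=C\sqrt n\,(\ell/n)^\gamma h^{-\beta}
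\le Cn^{\frac12-\rho}h^{\rho-\beta},
\]
because $\rho<\gamma$. This is summable in $h$ because $\rho<\beta-1$. Altogether,
\begin{equation}\label{eq:mart}
n^{-1/2}\M\big(H_t(\beps_t)-D_t\big)\le C(\Gamma/n)^{\frac{\beta-1}{2\beta}}+Cn^{-\rho}.
\end{equation}
If $m\ge n$, we are done, since any independent $Y_t\sim\mathcal N(0,\Sigma(H_t))$ satisfy $\M(D_t)+\M(Y_t)\le C\sqrt n$. Assume from now on that $m<n$.

\medskip\noindent\underline{Truncation and coupling:}
Let $L=\lceil(n/m)^{\rho/(\beta-1)}\rceil$ and $z=(n/(mL))^{1/p}$. Define
\[
D_t^L=\sum_{h=0}^{L-1}P_tH_t^{[L]}(\beps_{t+h}),\qquad
D_t'=P_t\big(D_t^L\,\mathbf 1\{\|D_t^L\|\le z\}\big).
\]
Both are martingale differences depending only on $\epsilon_{t-L+1},\dots,\epsilon_t$.
By Lemma~\ref{lem:max}(a), $\|D_t^L\|_{\Le_p}\le C$ and
\[
\|D_t-D_t^L\|_{\Le_2}\le\sum_{h\ge0}\pi_h\big(H_t-H_t^{[L]}\big)
\le\sqrt L\,\|H_t-H_t^{[L]}\|_{\Le_2}+\sum_{h\ge L}(h+1)^{-\beta}\le CL^{1-\beta},
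\]
where the terms $h<L$ were bounded using $\sum_h\pi_h(F)^2=\|F\|_{\Le_2}^2$.
The moment bound also gives $\|D_t^L-D_t'\|_{\Le_2}\le Cz^{1-p/2}$ and $\EE\|D_t'\|^4\le Cz^{4-p}$.

Proposition~\ref{prop:coupling} provides independent $Y_t'\sim\mathcal N(0,\Cov(D_t'))$ close to the $D_t'$.
By transfer, choose $Y_t$ so that the pairs $(Y_t,Y_t')$ are independent centered Gaussian vectors with the covariances of $(D_t,D_t')$.
Then $Y_t\sim\mathcal N(0,\Sigma(H_t))$ and $\|Y_t-Y_t'\|_{\Le_2}=\|D_t-D_t'\|_{\Le_2}$.
Doob's inequality for $D_t-D_t'$ and for $Y_t-Y_t'$ yields
\begin{align*}
n^{-1/2}\M(D_t-Y_t)
&\le C\big(L^{1-\beta}+z^{1-p/2}\big)+C\sqrt{\log n}\,\big(mLz^{4-p}/n\big)^{1/4}\\
&\le CL^{1-\beta}+C\sqrt{\log n}\,(mL/n)^\gamma\\
&\le C\sqrt{\log n}\,(m/n)^\rho .
\end{align*}
Add \eqref{eq:mart} and set $Y_{t,n}=\Phi_n\Theta_nY_t$. \qed

\end{document}
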